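\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks[2]

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand\cM{{\mathcal M}}
\newcommand\cN{{\mathcal N}}
\newcommand\cF{{\mathcal F}}
\newcommand\R{{\mathbb R}}
\newcommand\one{{\mathbf 1}}
\DeclareMathOperator{\E}{{\mathbb E}}
\DeclareMathOperator{\CI}{CI}
\DeclareMathOperator{\Adm}{Adm}
\renewcommand{\epsilon}{\varepsilon}

\title{Second-order inference post region selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference post region selection asks for confidence intervals on the average of a signal over a region chosen from the data. Bontemps, Bachoc and Neuvial calibrate such intervals by proving that the largest standardized error, over all intervals containing at least a fraction $\delta$ of $n$ observations, converges to a Brownian functional. In this paper, we find the leading term of the error in this limit theorem. It has order exactly $n^{-1/2}$, it is always positive, and it depends on the noise through a single constant defined by ladder heights. The expansion holds for every noise distribution with a finite third moment, including skewed and lattice ones, and the moment condition is optimal. It follows that the original intervals are conservative for large $n$. We give explicit shorter intervals whose simultaneous coverage is nominal up to $o(n^{-1/2})$.
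\end{abstract}

MSC 62E20; 60F17, 60G50, 62J15.

\section{Introduction}

When a region of interest is chosen after looking at the data, the usual confidence interval for its average signal loses its guarantee. The PoSI approach of \cite{Berk13} restores it by covering all possible targets at once. Bontemps, Bachoc and Neuvial \cite{BBN25} carry this out for regions, under the name POSIR. Their Theorem~1 states that the largest standardized error over all intervals of relative length at least $\delta$ converges in distribution to its Brownian counterpart. No rate is given. They also report error levels that often fall below the nominal one, and they mention a discretization bias of unknown size in their simulated quantiles.

A first way to obtain a rate is to use a general approximation theorem. The coupling of \cite{KMT76} leads to an error $O(n^{-1/2}\log n)$ if the noise has exponential moments. The high-dimensional central limit theorem has recently reached its optimal form \cite{CCKK26,HC26}. Applied to the present problem, Theorem~1.1 and Corollary~1.3 of \cite{HC26} bound the distance to the case of Gaussian noise by $O(n^{-1/2}\log n)$ for bounded noise, and by $O(n^{-1/6}\log^{2/3}n)$ under a third moment. These bounds give neither the sign nor the exact order of the error. The literature on multiscale scan statistics, see for instance \cite{KW14,KM25}, deals mainly with the different regime where very short intervals are allowed.

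A second line of work, the closest to ours in its methods, concerns a random walk and a \emph{prescribed} boundary. The rate $n^{-1/2}$ for Lipschitz boundaries is due to Nagaev \cite{Nag70}, with a refinement in \cite{Sak74}. Siegmund's corrected diffusion approximation \cite{Sie79} compensates for discrete time by moving the boundary by a mean overshoot. See \cite{BGK97,GM10} for discretely monitored diffusions, \cite{Kee13} for random walks and curved boundaries, and \cite{DTW26} for conditioned walks. Approximations in the same spirit are proposed in \cite{NZ19} for moving sums of one fixed length. The theorems on prescribed boundaries do not cover the POSIR statistic. Here both ends of the interval move, so that the boundary met by the walk is generated by the walk itself, both past and future, and is not Lipschitz.

In this paper we prove a corrected diffusion approximation for the POSIR statistic, under a finite third moment and no other assumption. The shift of the boundary is borrowed from \cite{Sie79,BGK97,GM10}. We also use a telescoping sum of Lindeberg type, as in \cite{GM10}. The new steps are a reduction to a walk in a random corridor, and a proof that the corners of this corridor contribute less than $n^{-1/2}$.

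Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:asymptotics} states the expansion, the corrected confidence intervals and the optimality of the moment condition. All proofs are in Section~\ref{sec:proofs}.

\section{Setting and notation}\label{sec:setting}

\subsection{Regions and standardized errors}

We observe $Y_i=\mu_i+\epsilon_i$ for $1\le i\le n$. The $\mu_i$ are arbitrary, and the $\epsilon_i$ are independent copies of a centered variable $\epsilon$ with variance $\sigma^2\in(0,\infty)$. For a region $I=\{a+1,\dots,b\}$, let $\mu_I$ and $\widehat\mu_I$ be the averages of $\mu$ and $Y$ over $I$. We fix $\delta\in(0,1)$ and call $I$ permitted when $(a,b)$ belongs to
\[
\cM_{n,\delta}=\{(a,b)\in\{0,\dots,n\}^2: b-a\ge\delta n\}.
\]
Let $S_k=\sigma^{-1}(\epsilon_1+\dots+\epsilon_k)$ and $D_{a,b}=(S_b-S_a)/\sqrt{b-a}$. For $\kappa\in\R$, set
\[
G_n(\kappa)=\max_{(a,b)\in\cM_{n,\delta}}\Big(|D_{a,b}|+\frac{\kappa}{\sqrt{b-a}}\Big).
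\]
Let $B$ be a standard Brownian motion, let $E_\delta=\{(s,t)\in[0,1]^2:t-s\ge\delta\}$, and define
\[
\Pi(x,y)=\Pr\big(|B_t-B_s|\le x\sqrt{t-s}+y\ \text{ for all }(s,t)\in E_\delta\big),\qquad F(x)=\Pi(x,0).
\]
Theorem~1 of \cite{BBN25} says that $G_n(0)$ converges weakly to the law with distribution function $F$.

\subsection{The overshoot constant}

Let $H_+$ be the first strictly positive value taken by $(S_k)$, and $H_-$ the first one taken by $(-S_k)$. If $\E|\epsilon|^3<\infty$, these ladder heights have finite second moments \cite{Lai76}, and we put
\[
\rho_\pm=\frac{\E H_\pm^2}{2\E H_\pm},\qquad \rho=\rho_++\rho_-.
\]
For random signs, $H_\pm=1$ and $\rho=1$. For Laplace noise, $H_\pm$ is exponential and $\rho=\sqrt2$. For Gaussian noise, $\rho=-2\zeta(1/2)/\sqrt{2\pi}\approx1.165$, see \cite{Sie79}.

\section{Asymptotics}\label{sec:asymptotics}

The correction term is the product of $\rho$ and of the function $\psi(x)=\partial_y\Pi(x,0)$, which does not depend on the noise. Both factors are positive.

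\begin{lem}\label{lem:smooth}
The function $\Pi$ is continuously differentiable on $\{x>0,\ x\sqrt\delta+y>0\}$, and $0<F'(x)\le\psi(x)\le F'(x)/\sqrt\delta$ for all $x>0$. Moreover, $\rho\ge1/\sqrt2$ whenever $\E|\epsilon|^3<\infty$.
\end{lem}

\begin{thm}[Second-order asymptotic distribution]\label{thm:main}
Suppose that $\E|\epsilon|^3<\infty$. Then, uniformly for $(x,\kappa)$ in compact subsets of $(0,\infty)\times\R$,
\[
\Pr\big(G_n(\kappa)\le x\big)=F(x)+\frac{(\rho-\kappa)\,\psi(x)}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big).
\]
\end{thm}

With $\kappa=0$, the error in Theorem~1 of \cite{BBN25} is equivalent to $\rho\psi(x)/\sqrt n$ at every $x>0$. With $\kappa=\rho$, this error is removed. \emph{No symmetry, density or non-lattice assumption is made.} This contrasts with the excluded case $\delta=1$, where lattice noise produces atoms of order $n^{-1/2}$.

Let $\alpha\in(0,1)$, and let $K=K_{1-\alpha,\delta}$ solve $F(K)=1-\alpha$. Given an estimator $\widehat\sigma$ of $\sigma$, consider
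\[
\CI_I^\kappa=\Big[\widehat\mu_I\pm\widehat\sigma\Big(\frac{K}{\sqrt{|I|}}-\frac{\kappa}{|I|}\Big)\Big].
\]
The intervals of \cite{BBN25} correspond to $\kappa=0$.

\begin{thm}[Second-order simultaneous confidence intervals]\label{thm:CI}
Suppose that $\E|\epsilon|^3<\infty$ and that $\widehat\sigma$ is independent of $Y$. Suppose also that the variables $\Delta_n=\sqrt n(\widehat\sigma/\sigma-1)$ are uniformly integrable, with $\E\Delta_n\to0$. Then, for every $\kappa\in\R$,
\[
\Pr\big(\mu_I\notin\CI_I^\kappa\text{ for some permitted }I\big)=\alpha-\frac{(\rho-\kappa)\,\psi(K)}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big).
\]
\end{thm}

The assumptions on $\widehat\sigma$ hold when $\widehat\sigma=\sigma$. If $\E\epsilon^4<\infty$, they also hold for the empirical standard deviation of an independent noise sample of size $n$.

\begin{corol}[Selected regions]\label{cor:selected}
Under the assumptions of Theorem~\ref{thm:CI}, let $\kappa<\rho$. There is $n_0$ such that, for all $n\ge n_0$, all signals and all procedures selecting permitted regions, the intervals $\CI_I^\kappa$ cover all selected targets with probability greater than $1-\alpha$. If $\kappa>\rho$, this guarantee fails for every large $n$.
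\end{corol}

By Lemma~\ref{lem:smooth}, the value $\kappa=0.7$ can thus be used without knowing $\rho$, although $n_0$ depends on the noise. The next result shows that no weaker moment condition suffices in Theorem~\ref{thm:main}, even for the rate alone.

\begin{prop}[Optimality of the third moment]\label{prop:optimal}
Let $g:[0,\infty)\to[1,\infty)$ tend to infinity. There is a symmetric noise distribution with finite variance and $\E[|\epsilon|^3/g(|\epsilon|)]<\infty$ such that, for every $x>0$,
\[
\limsup_{n\to\infty}\sqrt n\,\big(\Pr(G_n(0)\le x)-F(x)\big)=\infty .
\]
\end{prop}

\begin{rem}
By Theorem~\ref{thm:main}, the $(1-\alpha)$-quantile of $G_n(0)$ is
\[
K-\frac{\rho\,\psi(K)}{F'(K)\sqrt n}+o(n^{-1/2}).
\]
So the leading term of the discretization bias of a simulated one-dimensional POSIR quantile has size between $\rho/\sqrt n$ and $\rho/\sqrt{\delta n}$. Simulating $G_n(\rho)$ instead removes this term at no extra cost.
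\end{rem}

\section{Proofs}\label{sec:proofs}

We begin by recalling three classical results.

\begin{enumerate}[(R1)]
\item \cite{Nag70,Sak74} Let $X$ be a random walk with centered steps of variance one. Let $g_2<g_1$ be $c_0$-Lipschitz functions with $g_2(0)<0<g_1(0)$. The probabilities of $\{g_2(i/l)<X_i/\sqrt l<g_1(i/l),\ i\le l\}$ and $\{g_2(t)<B_t<g_1(t),\ t\le1\}$ differ by at most an absolute constant times $(c_0+1)\E|X_1|^3/\sqrt l$.
\item (Renewal theorem for ladder heights \cite{Asm03,Fel71}.) Let $\pi$ be the law with density $\Pr(H_+>y)/\E H_+$ on $(0,\infty)$; its mean is $\rho_+$. If $S_1$ is not arithmetic, the overshoot of $S$ above a level $z$ converges weakly to $\pi$ as $z\to\infty$. If $S_1$ is arithmetic with span $h_0$, this overshoot equals $h_0-(z\bmod h_0)+h_0N_z$, where $\Pr(N_z=i)\to h_0\Pr(H_+>ih_0)/\E H_+$ for each integer $i\ge0$. Averaging this limit over a uniform value of $z\bmod h_0$ gives $\pi$ again.
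\item \cite{Ylv68} The supremum of a continuous Gaussian process on a compact subset of a Euclidean space, with everywhere positive variance, has no atom.
\end{enumerate}

The core of the paper is the following comparison. We first deduce the results of Section~\ref{sec:asymptotics} from it, and then prove it in Sections~\ref{sec:walk}--\ref{sec:end}.

\begin{prop}\label{prop:comparison}
Suppose that $\E|\epsilon|^3<\infty$. Let $x_n$ converge to a positive limit, let $h_n$ be bounded, and set $\beta(u)=x_n\sqrt u+h_n$. Then
\[
\Pr\big(|S_b-S_a|+\rho\le\beta(b-a)\text{ for all }(a,b)\in\cM_{n,\delta}\big)=\Pi(x_n,h_n/\sqrt n)+o(n^{-1/2}).
\]
\end{prop}

\subsection{Consequences of the comparison}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Replace $E_\delta$ by finite subsets increasing to a dense set. The corresponding probabilities $\Pi_p$ decrease to $\Pi$. They are log-concave in $(x,y)$ by Pr\'ekopa's theorem. Hence so is $\Pi$, which is positive on the stated domain.

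Write $\Pi_p=\Pr(X_i\le z_i\text{ for all }i)$. Here the $X_i$ are the standardized increments over intervals $I_i$, taken with both signs, $w_i=|I_i|^{-1/2}$ and $z_i=x+w_iy>0$. Let $r_{il}$ be their correlations and $\varphi$ the standard normal density. As in the density formula for Gaussian maxima used in \cite{CCK15},
\[
\partial_y\Pi_p=\sum_iw_i\varphi(z_i)\Pr\big(X_l-r_{il}X_i\le z_l-r_{il}z_i\text{ for all }l\ne i\big),
\]
and $\partial_x\Pi_p$ is the same sum without the factors $w_i$. We have $r_{il}\le1$ and $r_{il}w_i\le|I_i\cap I_l|w_i^2w_l\le w_l$. So each probability in the sum is nondecreasing in $x$ and $y$. On a compact rectangle, $e^{Cy}\partial_y\Pi_p$ is therefore nondecreasing in $y$, for some $C$ independent of $p$. Thus $\Pi_p$, and then $\Pi$, is a convex function of $-e^{-Cy}$. The left derivative of $\Pi$ in $y$ is then at most its right derivative, and log-concavity gives the opposite inequality. The same argument applies to $x$. A concave function with partial derivatives everywhere is continuously differentiable, so $\log\Pi$ is $C^1$.

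If $F'(x)=0$, log-concavity and monotonicity would make $F$ constant on $[x,\infty)$, whereas $F(x)<1=F(\infty)$. The bounds on $\psi$ follow from $F(x+y)\le\Pi(x,y)\le F(x+y/\sqrt\delta)$ for $y>0$.

Finally, Spitzer's formula \cite[XVIII.5]{Fel71} reads
\[
\E H_\pm=2^{-1/2}\exp\sum_{k\ge1}k^{-1}\big(\tfrac12-\Pr(\pm S_k>0)\big).
\]
It gives $\E H_+\E H_-\ge1/2$, so that $\rho\ge(\E H_++\E H_-)/2\ge1/\sqrt2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It is enough to consider convergent sequences $(x_n,\kappa_n)$. Apply Proposition~\ref{prop:comparison} with $h_n=\rho-\kappa_n$, and expand $\Pi$ using Lemma~\ref{lem:smooth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CI} and Corollary~\ref{cor:selected}]
With $s=\widehat\sigma/\sigma$, simultaneous coverage is the event $\{G_n(s\kappa)\le sK\}$, which does not involve $\mu$. Uniform integrability gives $\Pr(|s-1|>1/2)=o(n^{-1/2})$. On the complementary event, apply Theorem~\ref{thm:main} conditionally on $s$. Theorem~\ref{thm:CI} follows because $\psi$ is continuous and $\sqrt n(F(sK)-F(K))-KF'(K)\Delta_n\to0$ in $L^1$.

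The error probability of any selection procedure is at most the one in Theorem~\ref{thm:CI}. Equality holds for $\mu=0$ and a procedure that selects a region with $0\notin\CI_I^\kappa$ whenever there is one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
Let $\epsilon$ be symmetric, with $\Pr(|\epsilon|=a_j)$ proportional to $w_j$. We take $a_0=w_0=1$ and, for $j\ge1$, $a_j=j\sqrt{n_j}$ and $w_j=j^{-1}n_j^{-3/2}$. The law of $\epsilon$ given $|\epsilon|<a_j$ is bounded and depends only on $n_1,\dots,n_{j-1}$; let $s_j^2$ be its variance. By Theorem~\ref{thm:main}, we can choose $n_j$ so large that, for noise with this conditional law, $\Pr(G_{n_j}(0)\le y)\ge F(y)$ on $[1/j,j]$. We also require $n_j\ge16n_{j-1}$, with $n_0=1$, and $g(a_j)\ge j^4$.

Since $w_ja_j^2=j/\sqrt{n_j}$ and $w_ja_j^3=j^2$, both moment conditions hold, and $\sigma/s_j\ge s_{j+1}/s_j\ge1+cj/\sqrt{n_j}$ for some $c>0$ and all large $j$. The probability that $|\epsilon_i|\ge a_j$ for some $i\le n_j$ is at most $2/\sqrt{n_j}$. As $F'(x)>0$, there is $c'>0$ such that, for large $j$,
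\[
\Pr(G_{n_j}(0)\le x)\ge F(x\sigma/s_j)-\frac2{\sqrt{n_j}}\ge F(x)+\frac{c'j-2}{\sqrt{n_j}}.\qedhere
\]
\end{proof}

\subsection{Random walk estimates}\label{sec:walk}

From now on $\sigma=1$, $\E|\epsilon|^3<\infty$ and $n$ is large. Put $m=\delta n$ and $m'=\lceil m\rceil$. Choose constants $0<\lambda<\Lambda$ such that $\lambda/\sqrt n\le\beta'\le\Lambda/\sqrt n$ on $[m,2n]$. The positive constants $c,C$ may depend on $\delta$, on the noise, and on the sequences $x_n,h_n$.

\begin{lem}\label{lem:walk}
Let $X$ be a random walk whose steps have the law of $\epsilon$, of $-\epsilon$, or $\cN(0,1)$. Let $u\ge1$ and $1\le l\le n$.
\begin{enumerate}[(a)]
\item Both $\sup_y\Pr(y\le X_l\le y+u)$ and $\Pr(X_i\le u+\Lambda i/\sqrt n,\ i\le l)$ are at most $Cu/\sqrt l$.
\item Let $f$ be $\Lambda/\sqrt n$-Lipschitz with $f(0)\ge0$, and let $\tau=\min\{i:X_i>f(i)\}$. For every nonincreasing $\phi\ge0$,
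\[
\E\sum_{i<\tau,\ i\le n}\phi(f(i)-X_i)\le C\Big(\phi(0)+\int_0^\infty z\phi(z)\,dz\Big).
\]
The overshoots $(X_\tau-f(\tau))\one_{\tau\le n}$ are uniformly integrable over all such $f$ and all large $n$.
\item There is $\gamma\in(0,1/2]$ such that, for a Brownian motion $W$ independent of $X$,
\[
\Pr\big(W_s\le u+\Lambda s/\sqrt n\text{ on }[0,l],\ \ W_i-X_i\le u\text{ for }i=0,\dots,l\big)\le C(u/\sqrt l)^{1+\gamma}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) The first bound follows from the Berry--Esseen theorem. For the second, use (R1) with $g_1(t)=2u/\sqrt l+\Lambda t$ and a constant $g_2\to-\infty$.

(b) We show that the expected number of indices $i<\tau$, $i\le n$, with $f(i)-X_i\le u$ is at most $Cu^2$. By the strong Markov property we may assume $f(0)\le u$. Cut the first $i$ steps into three nearly equal parts. If $i$ is counted, the first part, and the last part read backwards, both stay below the line in (a). Given these parts, the sum of the middle part lies in an interval of length $u$. So $i$ is counted with probability at most $C\min(1,u/\sqrt i)^3$, and these bounds sum to $Cu^2$. A dyadic decomposition in $u$ gives the inequality. For uniform integrability, take $\phi(z)=\E[1+|\epsilon|;\,1+|\epsilon|>\max(z,y)]$ and let $y\to\infty$.

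(c) On the event considered, $\widetilde W_s=u+\Lambda s/\sqrt n-W_s$ is nonnegative and $-X_i\le\widetilde W_i$. The Girsanov density of this drift has bounded moments of all orders. By H\"older's inequality we may therefore remove the drift, at the price of reducing $\gamma$. Brownian motion killed at zero is an $h$-transform of the three-dimensional Bessel process. Hence, if $b$ is a Brownian motion in $\R^3$ with $|b_0|=u$, the probability to be bounded is
\[
u\E\big[|b_l|^{-1};\mathcal A\big]\le Cu\,l^{-1/2}\Pr(\mathcal A)^{1/2},\qquad\mathcal A=\{-X_i\le|b_i|,\ i\le l\}.
\]
Let $l_i=4^i\lceil C_0u^2\rceil$ with $C_0$ large, and $\zeta_i=(b_{l_i},X_{l_i})/\sqrt{l_i}$. Then $\zeta_{i+1}-\zeta_i/2$ is centered, independent of the past, and has mean squared norm $3$. On $\mathcal A$, the $\zeta_i$ with $l_i\le l$ avoid the open cone $\mathcal C=\{(b,z):-z>|b|\}$. By the central limit theorem there is $p>0$ such that, if $|\zeta_i|^2\le12$, then $\zeta_{i+1}\in\mathcal C$ with conditional probability at least $p$.

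Set $\Phi(\zeta)=12/p+|\zeta|^2$. The conditional expectation of $\Phi(\zeta_{i+1})\one_{\zeta_{i+1}\notin\mathcal C}$ is at most $12/p-6$ if $|\zeta_i|^2\le12$, and at most $12/p+|\zeta_i|^2/2$ otherwise. In both cases it is at most $(1-c)\Phi(\zeta_i)$. Iterating gives $\Pr(\mathcal A)\le C(u^2/l)^{c'}$ for some $c'>0$.
\end{proof}

In the next lemma, the slope of the boundary averages out any lattice effect. We set $\ell=n^{0.4}$.

\begin{lem}\label{lem:overshoot}
Let $f$ be concave on $[0,\infty)$, with $\lambda/\sqrt n\le|f'|\le\Lambda/\sqrt n$ almost everywhere and $0\le f(0)\le\ell$. Let $\tau=\min\{i:S_i>f(i)\}$ and $\omega=(S_\tau-f(\tau))\one_{\tau\le n}$. Then $\Pr(\tau\le n^{0.9})\to1$ uniformly in $f$. Moreover, $\E\omega\to\rho_+$ uniformly over those $f$ with $f(0)\ge\ell/2$.
\end{lem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:walk}(a). For the second, take any sequence $f=f_n$. By uniform integrability it suffices to show that $\omega$ converges weakly to $\pi$. For $A\le\ell/2$, let $\tau_A$ be the passage time above $f-A$. By Lemma~\ref{lem:walk}(b), $f(\tau_A)-S_{\tau_A}=A+O_P(1)$ uniformly in $A$.

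We claim that, for fixed $A$ and $h_0>0$, the variable $f(\tau_A)$ is asymptotically uniform modulo $h_0$. Fix $D>0$ and let $\tau'=\tau_{Dn^{1/4}}$. In a time $O(\sqrt n)$, the function $f$ moves by $O(1)$. By Donsker's theorem, given the walk up to $\tau'$, the variable $(\tau_A-\tau')/\sqrt n$ converges weakly to the Brownian passage time at level $D$. The density $p_D$ of this time is unimodal and bounded by $C/D^2$. The functions $g(s)=f(\tau'+s\sqrt n)$ are uniformly Lipschitz, so for $\xi\ne0$,
\[
\E e^{\mathrm i\xi f(\tau_A)}=\E\int_0^\infty e^{\mathrm i\xi g(s)}p_D(s)\,ds+o(1).
\]
Since $g'$ is monotone and $|g'|\ge\lambda$, the total variation of $p_D/g'$ is at most $C/D^2$. Integration by parts bounds the integral by $C/(|\xi|D^2)$. Letting $D\to\infty$ proves the claim.

Fix $z>0$. Let $\omega'$ be the overshoot of the walk, after time $\tau_A$, above the constant level $f(\tau_A)-z$. By (R2), and by the claim in the arithmetic case, the law of $\omega'$ tends to $\pi$ as $n\to\infty$ and then $A\to\infty$. For fixed $A$ this passage takes a time $O_P(1)$, during which $f$ moves by $o_P(1)$. Outside an event of vanishing probability, $\omega'>2z$ therefore implies that this passage occurs at time $\tau$ and that $|\omega-\omega'|\le2z$. As $\pi$ has a density, we conclude by letting $z\to0$.
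\end{proof}

\subsection{Reduction to a random corridor}

A \emph{configuration} attaches an interval $[z_t^-,z_t^+]$ to each time $t$ of a subset of $[0,n]$. It is \emph{admissible} if $z_t^+-z_s^-\le\beta(|t-s|)$ whenever $|t-s|\ge m$. A point of the walk is always represented by $[S_i-\rho_-,S_i+\rho_+]$, and a point of a Brownian path by a singleton.

Let $p_k$ be the probability that $S_0,\dots,S_k$, followed on $[k,n]$ by a Brownian motion started from $S_k$, is admissible. Then $p_n$ is the left-hand side in Proposition~\ref{prop:comparison}. We shall prove that
\begin{equation}\label{eq:goal}
p_0=\Pi(x_n,h_n/\sqrt n)+o(n^{-1/2}),\qquad p_n=p_0+o(n^{-1/2}).
\end{equation}

\paragraph{Stages.}
Let $j_*\ge1$ be the first $j$ with $jm/4+m/2\ge n$. Put $k_j=\lfloor jm/4\rfloor$ for $0\le j\le j_*$, and $k_{j_*+1}=n$. As $j_*$ depends only on $\delta$, the second part of \eqref{eq:goal} reduces to $p_{k_{j+1}}-p_{k_j}=o(n^{-1/2})$ for each $j$. We fix $j$. Sums over $k$ run over $k_j\le k<k_{j+1}$.

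If $j<j_*$, let $N=jm/4+m/2$ and let $(Z_t)_{N\le t\le n}$ be independent of the walk, with $Z_n$ uniform on $[-\beta(n),\beta(n)]$ and $(Z_{n-t}-Z_n)_t$ a Brownian motion independent of $Z_n$. If $j=j_*$, let $N=n$ and omit $Z$. The \emph{environment} is the configuration formed by $S_0,\dots,S_{k_j}$ and $Z$. For $k\ge k_j$, let $\cF_k=\sigma(Z,S_0,\dots,S_k)$, and let $A_k$ be the event that $S_0,\dots,S_k$ and $Z$ together are admissible.

Each time $s$ of the environment generates an \emph{upper arc} $t\mapsto z_s^-+\beta(|t-s|)$ and a \emph{lower arc} $t\mapsto z_s^+-\beta(|t-s|)$. They are defined on $[s+m,n]$ for a point of the walk, and on $(-\infty,s-m]$ for a point of $Z$. Let $U(t)$ be the minimum of the upper arcs defined at $t$, and $L(t)$ the maximum of the lower ones, with $\min\emptyset=\infty$ and $\max\emptyset=-\infty$. Since $N-k_j<m$, two times of $[k_j,N]$ never constrain each other. Hence
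\[
A_{k+1}=A_k\cap\{L(k+1)+\rho_-\le S_{k+1}\le U(k+1)-\rho_+\}.
\]

\paragraph{The Brownian value function.}
If $j=j_*$, let $v(t,y)$ be the probability that a Brownian motion started from $y$ at time $t$ stays in $[L,U]$ forever; thus $v=1$ for $t>n$. If $j<j_*$, let
\[
v(t,y)=\frac{2\beta(n)}{\sqrt{N-t}}\,\varphi\Big(\frac{Z_N-y}{\sqrt{N-t}}\Big)\,P(t,y),
\]
where $P(t,y)$ is the probability that a Brownian bridge from $(t,y)$ to $(N,Z_N)$ stays in $[L,U]$. In both cases the environment is held fixed. We only use $v$ for $k_j\le t\le k_{j+1}+m/8$, where $0\le v\le C$. The function $v$ vanishes outside the corridor $\{L\le y\le U\}$, and it has the mean value property for Brownian motion killed on leaving the corridor. In particular it is smooth in the interior, where $\partial_tv+\frac12\partial_y^2v=0$.

Let $k_j\le k'\le k\le t$. Let $\xi$ be an independent centered normal variable, possibly zero, and let $\Psi$ be a bounded function of $S_0,\dots,S_k$, $\xi$ and the environment. Then
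\begin{equation}\label{eq:glue}
\E\big[\Psi\one_{A_{k'}}v(t,S_k+\xi)\big]=\widetilde{\mathbb E}\big[\Psi;\Adm(k',t)\big].
\end{equation}
Under $\widetilde{\mathbb E}$, the path $Z$ is a Brownian motion started from $S_k+\xi$ at time $t$, and $\Adm(k',t)$ is the event that $S_0,\dots,S_{k'}$ and $(Z_s)_{t\le s\le n}$ together are admissible. For $j=j_*$, \eqref{eq:glue} is the definition of $v$. For $j<j_*$, condition on $Z$ restricted to $[N,n]$. Brownian motion run forwards from a Lebesgue distributed $Z_N$ defines the same measure as Brownian motion run backwards from a Lebesgue distributed $Z_n$. Since admissibility forces $|Z_n|\le\beta(n)$, \eqref{eq:glue} follows.

In particular $p_k=\E[\one_{A_k}v(k,S_k)]$ for $k_j\le k\le k_{j+1}$, so that
\begin{equation}\label{eq:telescope}
p_{k_{j+1}}-p_{k_j}=\sum_k\E[\one_{A_k}e_k],\qquad e_k=\E\big[\one_{A_{k+1}}v(k+1,S_{k+1})\,\big|\,\cF_k\big]-v(k,S_k).
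\end{equation}

\paragraph{Corners.}
Attach the half-line $\{t\}\times[y,\infty)$ to each endpoint $(t,y)$ of an upper arc, and $\{t\}\times(-\infty,y]$ to each endpoint of a lower arc. Let $d(t,y)$ be the distance to the union of these half-lines, for the metric $\max(|t-t'|^{1/2},|y-y'|)$. Let $V(t,y,R)$ be the supremum of $v$ on the closed ball of radius $R$ around $(t,y)$, restricted to times at least $k_j$. We abbreviate
\begin{gather*}
d_k=d(k,S_k),\qquad V_k(R)=V(k,S_k,R),\\
u_k=\min\big(U(k)-S_k,\ S_k-L(k)\big),\qquad\omega_k=S_k+\rho_+-U(k).
\end{gather*}

All radii will be at most $\eta_0\sqrt n$, where $\eta_0\le1/(100\Lambda)$ is a constant, small enough in terms of $\min(\delta,1-\delta)$. An arc then varies by at most $R/50$ on $[t-R^2,t+R^2]$. This has the following consequence, and its analogue for $L$.

\begin{quote}
$(\ast)$ If $d(t,y)>R$, every upper arc that takes a value at most $y+0.9R$ on $[t-R^2,t+R^2]$ is defined on this whole interval. If also $U(t)\le y+R/2$, then $U$ is concave and Lipschitz on this interval, with $\lambda/\sqrt n\le|U'|\le\Lambda/\sqrt n$ almost everywhere.
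\end{quote}

\subsection{The error made in one step}

We state the next two lemmas for $U$. The versions for $L$ are obtained by changing $\epsilon$ into $-\epsilon$. The first lemma is a form of classical boundary regularity, which we prove by a comparison argument of Campanato type.

\begin{lem}\label{lem:boundary}
Suppose that $d(t_0,y_0)>R$ and $|U(t_0)-y_0|\le R/4$. Let $V=V(t_0,y_0,R)$. For $t_0\le t\le t_0+R^2/4$, the limit $\nu(t)=\lim_{u\downarrow0}v(t,U(t)-u)/u$ exists. For these $t$ and $|y-y_0|\le R$,
\begin{gather}
\big|v(t,y)-\nu(t_0)(U(t_0)-y)_+\big|\le CVR^{-3/2}\big(|U(t_0)-y|+\sqrt{t-t_0}\big)^{3/2},\label{eq:linear}\\
0\le\nu(t_0)\le CVR^{-3/2}\min\big(R,(U(t_0)-L(t_0))_+\big)^{1/2},\label{eq:nu}\\
|\nu(t)-\nu(t_0)|\le CVR^{-3/2}(t-t_0)^{1/4}.\label{eq:holder}
\end{gather}
\end{lem}

\begin{proof}
Rescale so that $R=V=1$ and $t_0=0$. The arcs now have slopes at most $1/100$. Let $w(t,u)=v(t,U(t)-u)$. In the coordinate $u$, Brownian motion acquires a bounded drift and is killed at $0$. Started from $u$, it reaches $1/2$ before $0$, or survives for a time $1/2$, with probability at most $Cu$. So $0\le w(t,u)\le Cu$ on $[0,1/2]^2$.

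Let $Q_r=[0,r^2]\times[0,r]$, with $r$ small. We claim that $|w-\widetilde w|\le Cr^2$ on $Q_r$ for some solution $\widetilde w$ of the backward heat equation on $[0,r^2)\times(-r,r)$ that is odd in $u$ and bounded by $Cr$.

Suppose first that $U-L\le r$ somewhere on $[0,r^2]$. By $(\ast)$, $U-L\le2r$ on $[0,r]$. Survival in this strip from a point of $Q_r$ until time $r$ has probability at most $Ce^{-c/r}$, so $\widetilde w=0$ will do. Otherwise, $w$ is the mean of its own values at the exit from $Q_r$ of the drifted motion. Define $\widetilde w$ in the same way without the drift, and extend it by odd reflection. Up to time $r^2$, the two laws are within $Cr$ in total variation, by Girsanov's theorem. Since $w\le Cr$ on $Q_r$, the claim follows.

Interior estimates for the heat equation give $|\widetilde w(t,u)-u\,\partial_u\widetilde w(0,0)|\le Cs^3/r^2$ on $Q_s$ for $s\le r/2$. Choosing $r=s^{3/4}$, we obtain for each small $s$ a number $\nu_s$ with $|w-\nu_su|\le Cs^{3/2}$ on $Q_s$. Then $|\nu_s-\nu_{s'}|\le C\sqrt s$ for $s/2\le s'\le s$. So $\nu_s$ converges, its limit is $\nu(0)\in[0,C]$, and $|w-\nu(0)u|\le Cs^{3/2}$ on $Q_s$. Replacing $U(t)$ by $U(0)$ costs at most $Ct$. This proves \eqref{eq:linear} near $(0,U(0))$, and elsewhere it is trivial.

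If $U(0)-L(0)\le1/2$, we obtain \eqref{eq:nu} by evaluating \eqref{eq:linear} at $t=0$ just below $\min(L(0),U(0))$, where $v=0$. Otherwise \eqref{eq:nu} follows from $\nu(0)\le C$. For \eqref{eq:holder}, apply \eqref{eq:linear} also around $(t,U(t))$ with radius $1/2$, and evaluate both estimates at $(t,U(t)-\sqrt t)$.
\end{proof}

Let $R_0$ be a large fixed power of two. Define $J_k(R)=\E[v(k+1,S_{k+1});\,|\epsilon_{k+1}|>R\mid\cF_k]$.

\begin{lem}\label{lem:step}
Suppose that $A_k$ holds and that $d_k>R\ge R_0$.
\begin{enumerate}[(a)]
\item If $u_k\ge R/4$, then $|e_k|\le CV_k(R)R^{-3}+J_k(R)$.
\item If $u_k=U(k)-S_k<R/4$, then
\[
\big|e_k-\nu(k)\E[\omega_{k+1}-\rho_+;\ \omega_{k+1}>0\mid\cF_k]\big|\le CV_k(R)(Ru_k)^{-3/2}+J_k(R).
\]
\end{enumerate}
\end{lem}

\begin{proof}
We prove (b), conditionally on $\cF_k$. Write $y=S_k$, $\epsilon=\epsilon_{k+1}$, $V=V_k(R)$, $\nu=\nu(k)$ and $u=u_k$, and note that $u\ge\min(\rho_+,\rho_-)$. Let $f(t,z)=v(t,z)-\nu\,(U(k)-z)$. As $\epsilon$ is centered,
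\begin{equation}\label{eq:split}
e_k=\big(\E[f(k+1,y+\epsilon);A_{k+1}]-f(k,y)\big)+\nu\E[\epsilon-u;A_{k+1}^c].
\end{equation}
We have $\epsilon-u=\omega_{k+1}-\rho_++U(k+1)-U(k)$. So the event $\{\omega_{k+1}>0\}$ contributes the announced main term, up to $CVR^{-2}u^{-3}$. On the rest of $A_{k+1}^c$ the walk exits below. By $(\ast)$ this requires $|\epsilon|\ge0.9g-C$, where $g=\min(R,y-L(k))\ge u$. By \eqref{eq:nu}, this event contributes at most $C\nu g^{-2}\le CV(Rg)^{-3/2}$.

Now consider the first term of \eqref{eq:split}. The event $\{|\epsilon|>R\}$ contributes at most $J_k(R)+CVR^{-3}$. On $A_{k+1}\cap\{|\epsilon|\le R\}$ we have $y+\epsilon\le U(k)$, and \eqref{eq:linear} gives
\begin{equation}\label{eq:fbound}
|f(k+1,y+\epsilon)|+|f(k,y)|\le CVR^{-3/2}(u+|\epsilon|)^{3/2}.
\end{equation}
This suffices when $u$ is bounded by a constant. For larger $u$, the box $[k,k+u^2]\times[y-u/2,y+u/2]$ lies inside the corridor. There $f$ solves the backward heat equation and $|f|\le M:=CVR^{-3/2}u^{3/2}$. Interior estimates give $|\partial_z^if|\le CMu^{-i}$ for $i\le4$ on $[k,k+1]\times[y-u/4,y+u/4]$. Consider the centered variable
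\[
P=\epsilon\,\partial_zf(k,y)+\tfrac12(\epsilon^2-1)\,\partial_z^2f(k,y).
\]
If $|\epsilon|\le u/4$, then $A_{k+1}$ holds and $|f(k+1,y+\epsilon)-f(k,y)-P|\le CMu^{-3}(1+|\epsilon|^3)$. If $|\epsilon|>u/4$, both $|P|$ and the right-hand side of \eqref{eq:fbound} are at most $CMu^{-3}|\epsilon|^3$. Taking expectations proves (b).

For (a), use the same Taylor expansion with $f=v$, $M=V$, and $R/4$ in place of $u$.
\end{proof}

\subsection{The corners are negligible}

In this subsection, $R$ and $R'$ range over powers of two. For $k_j\le k\le k_{j+1}$, let $k^-=\max(k_j,k-R^2)$ and
\[
q(k,R)=\E\big[V_k(R);\ A_{k^-},\ d_k\le R\big].
\]
Cut $\{k_j,\dots,k_{j+1}\}$ into blocks of $R^2$ consecutive integers, the last one possibly shorter. Let $q(R)$ be the sum over the blocks of the maximum of $q(k,R)$ on the block.

The idea of the next lemma is as follows. Near a corner, typically, an interval of the minimal length $m$ almost violates its constraint. Being close to the threshold, and remaining admissible when extended to the left or to the right, cost three factors $R/\sqrt n$. This alone would leave a contribution $n^{-1/2}$ at every scale. But the interval must also remain admissible when it is \emph{translated}, which gives the extra power $\gamma$ of Lemma~\ref{lem:walk}(c).

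\begin{lem}\label{lem:corners}
For $0<\eta\le\eta_0$, we have $\sum_{R\le\eta\sqrt n}q(R)/R\le(C\eta^\gamma+o(1))\,n^{-1/2}$.
\end{lem}

\begin{proof}
Let $t=k+2R^2$ and $\xi\sim\cN(0,4R^2)$. A normal density with mean in $[-R,R]$ and variance in $[R^2,3R^2]$ is at most $C$ times the density of $\xi$. Ignoring the killing before time $t$, we get $V_k(R)\le C\E[v(t,S_k+\xi)\mid\cF_k]$. By \eqref{eq:glue},
\[
q(k,R)\le C\,\widetilde{\Pr}\big(\Adm(k^-,t),\ d_k\le R\big).
\]
Under this law, extend $Z$ to the real line. Take the linearly interpolated walk before $k$, with independent extra steps at negative times, a Brownian motion with variance $2$ per unit time on $[k,t]$, and a standard one after $t$. We only retain from admissibility that
\begin{equation}\label{eq:pairs}
|Z_{s'}-Z_s|\le\beta(s'-s)\qquad\text{for }s,s'\in\mathcal T,\ s'-s\ge m,
\end{equation}
where $\mathcal T$ consists of the integers in $[0,k-R^2]$ and the reals in $[t,n]$. Put $w=3R^2$. The event $d_k\le R$ involves one of two kinds of endpoints.

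\medskip\noindent\emph{Case 1: an endpoint at a time $s\pm m$.}
Then $\big||s-k|-m\big|\le R^2$ and $|Z_s-Z_k|\ge\beta(m)-R-\rho$ for some $s\in[0,n]$. Let $(i,i')$ be $(k-m',k)$ if $s<k$, and $(k,k+m')$ if $s>k$; we treat these two possibilities separately. Necessarily $i\ge-R^2-1$ and $i'\le n+R^2+1$. Let $\Theta$ be $R$ plus the oscillations of $Z$ on $[i-w,i+w]$ and $[i'-w,i'+w]$. We condition on the increments in these two windows. The two signs being treated alike, assume that $Z_{i'}-Z_i\ge\beta(m)-C\Theta$. Then \eqref{eq:pairs} has three consequences.
\begin{itemize}
\item At least one of the pairs $(i-w,i'-w)$ and $(i+w,i'+w)$ lies in $\mathcal T^2$, because $\delta<1$. So $|Z_{i'}-Z_i-\beta(m)|\le C\Theta$. Given all steps except those in the middle third of $[i,i']$, this has probability at most $C\Theta/\sqrt n$.
\item If $i\ge2w$, the pairs $(i-w-l,i'-w)$ give $Z_{i-w}-Z_{i-w-l}\le C\Theta+\Lambda l/\sqrt n$ for all integers $0\le l\le i-w$. This has probability at most $C\Theta/\sqrt i$.
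\item If $n-i'\ge2w$, let $W_l=Z_{i'+w+l}-Z_{i'+w}$ and $X_l=Z_{i+w+l}-Z_{i+w}$ for $0\le l\le\min(n-i'-w,m/4)$. Then $W$ is a Brownian motion and, at integer times, $X$ is an independent walk with steps $\epsilon$ or $\cN(0,1)$. The pairs $(i+w,i'+w+l)$ give $W_l\le C\Theta+\Lambda l/\sqrt n$ for real $l$. The pairs $(i+w+l,i'+w+l)$ give $W_l-X_l\le C\Theta$ for integer $l$. By Lemma~\ref{lem:walk}(c), this has probability at most $C(\Theta/\sqrt{n-i'})^{1+\gamma}$.
\end{itemize}
The two windows, the middle third, and the time intervals used in the last two items do not overlap. Since $\Theta\ge R$, the probability of Case~1, for each choice of $(i,i')$, is thus at most
\begin{equation}\label{eq:case1}
C\,\E\Big[\min\Big(1,\frac\Theta{\sqrt n}\Big)^{3+\gamma}\Big]\Big(\frac n{\max(i,R^2)}\Big)^{1/2}\Big(\frac n{\max(n-i',R^2)}\Big)^{(1+\gamma)/2}.
\end{equation}
Truncate the steps at $\sqrt n$, which shifts their mean by at most $1/\sqrt n$, and apply the inequalities of Doob and Rosenthal. The expectation in \eqref{eq:case1} is then at most
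\[
C(R/\sqrt n)^{3+\gamma}+CR^2\E\big[\min(1,|\epsilon|/\sqrt n)^{3+\gamma}\big].
\]
The last expectation is $o(n^{-3/2})$ by dominated convergence. Since $i+(n-i')=n-m'\ge cn$, one of the last two factors in \eqref{eq:case1} is bounded. Both exponents are less than one, so the block maxima of their product sum to at most $Cn/R^2$. Case~1 therefore contributes to $q(R)/R$ at most
\[
Cn^{-1/2}(R/\sqrt n)^\gamma+o(n^{-1/2})/R,
\]
where the $o(\cdot)$ does not depend on $R$.

\medskip\noindent\emph{Case 2: an endpoint at time $n$.}
Then $n-k\le R^2$, which concerns at most two blocks. Up to the sign, $S_k\ge S_a+\beta(n-a)-R-\rho$ for some $a\le n-m'$. Let $n'=n-w$, and let $\Theta$ now be $R$ plus the oscillations of $S$ on $[n',n]$ and $[n'-m',n-m']$. Let $a^*$ be the first minimizer of $S_a+\beta(n'-a)$ over $0\le a\le n'-m'$, and let $M$ be the minimum. Together with \eqref{eq:pairs}, we get $M-C\Theta\le S_{n'}\le M$. Given all steps except those in the middle third of $[n-m',n]$, this has probability at most $C\Theta/\sqrt n$.

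Let $l=\lceil R\sqrt n\rceil$ and $a_0=n'-m'-l\ge cn$. If $a^*\le a_0$, the pairs $(a^*,n'-i)$ give $S_{n'-i}-S_{n'}\le C\Theta$ for $i\le l$. Given $\Theta$, this has probability at most $C\Theta/\sqrt l$. If $a^*>a_0$, then for all $i\le a_0$,
\[
S_{a_0}-S_{a_0-i}\le\Theta'+\Lambda(l+i)/\sqrt n,
\]
where $\Theta'$ is the oscillation of $S$ on $[a_0,a_0+l]$. This event is independent of $\Theta$. By Lemma~\ref{lem:walk}(a), applied given $\Theta'$, it has probability at most $C\sqrt{l/n}$. Neither event involves the middle third, and $\E\Theta^2\le CR^2$. So Case~2 has probability at most
\[
C\frac R{\sqrt n}\Big(\frac R{\sqrt l}+\sqrt{\frac ln}\Big)\le C\Big(\frac R{\sqrt n}\Big)^{3/2}.
\]
It contributes at most $Cn^{-1/2}(R/\sqrt n)^{1/2}$ to $q(R)/R$. Summing both cases over $R$ concludes the proof.
\end{proof}

\begin{lem}\label{lem:singular}
For $0<\eta\le\eta_0/8$, we have $\sum_k\E[|e_k|;\,A_k,\ d_k\le2\eta\sqrt n]\le(C\eta^\gamma+o(1))\,n^{-1/2}$.
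\end{lem}

\begin{proof}
If $d_k\le R_0$, we use $|e_k|\le2V_k(R_0)+J_k(R_0)$. Otherwise we apply Lemma~\ref{lem:step} with the $R$ such that $R<d_k\le2R$. In both cases,
\[
J_k(R)\le C\sum_{2R\le R'\le8\eta\sqrt n}\frac{V_k(R')}{R'^3}+C\Pr(|\epsilon|>\eta\sqrt n),
\]
and the last term is $o(n^{-3/2})$. Note that $\sum_kq(k,R')\le R'^2q(R')$. So Lemma~\ref{lem:corners} bounds the contributions of the terms $J_k$, of the case $d_k\le R_0$, and of Lemma~\ref{lem:step}(a).

There remain the times $k$ at which $A_k$ holds, $R<d_k\le2R$ and, say, $u_k=U(k)-S_k<R/4$. Apart from $J_k(R)$, such a time contributes at most
\[
CV_k(R)\Big(R^{-1}\E\big[1+|\epsilon|;\,|\epsilon|>u-C\big]+(Ru)^{-3/2}\one_{u\le R}\Big)\Big|_{u=u_k}.
\]
Fix $R$ and a block of length $R^2$. Let $T$ be the first such time in the block, if there is one, and let $k^*$ be the last integer of the block. By $(\ast)$, $U$ is Lipschitz on the block, and $V_k(R)\le V_T(2R)$ at all such times $k$ of the block. By Lemma~\ref{lem:walk}(b), their total contribution has conditional expectation at most $CV_T(2R)/R$ given $\cF_T$.

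With conditional probability at least $3/4$, we have $|S_{k^*}-S_T|\le2R$. In that case $d_{k^*}\le4R$ and $V_T(2R)\le V_{k^*}(4R)$. As $A_T$ holds and $T\ge k^*-R^2$, the block contributes at most $Cq(k^*,4R)/R$. The sum over blocks is at most $Cq(4R)/R$, and Lemma~\ref{lem:corners} applies again.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:comparison}}\label{sec:end}

\paragraph{Step 1: the initial point.}
Take $j=0$. Define $A'$ as $A_0$, but with the singleton $\{0\}$ at time $0$. This change does not affect $v$, because the arcs generated by time $0$ start after $N$. As in \eqref{eq:glue},
\[
\Pi(x_n,h_n/\sqrt n)-p_0=\E[v(0,0);\,A'\setminus A_0].
\]
On $A'\setminus A_0$, one of $U(0)$ and $L(0)$ is within $\rho$ of zero. This has probability at most $C/\sqrt n$, since $U(0)-Z_n$ and $L(0)-Z_n$ are independent of the uniform variable $Z_n$. Let $R$ be a power of two of order $n^{1/8}$. If $d_0>R$, Lemma~\ref{lem:boundary} gives $v(0,0)\le C/R$ on this event. For $d_0\le R$, the bound \eqref{eq:case1} applies with $i=0$, as it only relies on \eqref{eq:pairs}. Since $\E\Theta^3\le CR^3$, it gives a contribution at most $CR^2/n$. This proves the first part of \eqref{eq:goal}.

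\paragraph{Step 2: splitting the sum.}
Return to a general $j$. Fix $0<\eta\le\eta_0/8$ and $0<\theta<\eta/10$, and put $R=\eta\sqrt n$ and $r=\theta\sqrt n$. Let
\begin{gather*}
\chi_k=\min\big(1,(d_k/R-1)_+\big),\\
\Gamma_k=\big\{L(t)<S_k-r\text{ and }S_k+r<U(t)\text{ for all }t\in[k,k+r^2]\big\}.
\end{gather*}
We split each term of \eqref{eq:telescope} according to
\[
1=\one_{\Gamma_k}+\one_{\Gamma_k^c}\,\chi_k+\one_{\Gamma_k^c}(1-\chi_k).
\]
By Lemma~\ref{lem:singular}, the third part contributes at most $(C\eta^\gamma+o(1))n^{-1/2}$ in absolute value.

\paragraph{Step 3: the interior.}
On $A_k\cap\Gamma_k$, interior estimates give, for $|\epsilon|\le r/2$,
\[
v(k+1,S_k+\epsilon)=v+\epsilon\,\partial_yv+\frac{\epsilon^2-1}2\partial_y^2v+\frac{\epsilon^3-3\epsilon}6\partial_y^3v+O\Big(\frac{1+\epsilon^4}{r^4}\Big),
\]
where $v$ and its derivatives on the right are evaluated at $(k,S_k)$. For $|\epsilon|>r/2$, the left-hand side and the polynomial are both $O(|\epsilon|^3/r^3)$. By dominated convergence, $e_k=\frac16\E[\epsilon^3]\,\partial_y^3v(k,S_k)+o(n^{-3/2})$ uniformly. We now show that this skewness term cancels.

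For a solution $f$ of the backward heat equation on $[0,1]\times[-1,1]$, we have $|\partial_z^3f(0,0)|\le C\|f\|_{L^1}$, see \cite[Section 2.3]{Eva10}. By the Hahn--Banach theorem, $\partial_z^3f(0,0)=\iint\mathcal Kf$ for a fixed bounded kernel $\mathcal K(s,z)$ supported in this rectangle. By reflection we may take $\mathcal K$ odd in $z$. With $\xi\sim\cN(0,r^2)$, \eqref{eq:glue} yields
\[
r^3\E\big[\partial_y^3v(k,S_k);A_k\cap\Gamma_k\big]=\int_0^1\widetilde{\mathbb E}\Big[\frac{\mathcal K(s,\xi/r)}{\varphi(\xi/r)};\ \Gamma_k\cap\Adm(k,k+r^2s)\Big]\,ds.
\]
The integrand is bounded. Take $k=\lfloor nt\rfloor$, rescale, and let $n\to\infty$. The walk converges to a Brownian motion, while $\rho_\pm$ and $h_n$ disappear. Each of the events $\Gamma_k$ and $\Adm(k,k+r^2s)$ compares with zero a supremum of signed increments of the path minus deterministic thresholds. The limiting index sets are finite unions of polygons. For almost every $(t,s)$, each polygon is empty or has nonempty interior, so the suprema converge in distribution, jointly with $\xi/r$. The limiting increments have positive variances, so by (R3) the limiting suprema have no atom. As the law of $\xi/r$ does not depend on $n$, the integrand converges to the corresponding Gaussian expectation.

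Changing the sign of the whole limiting path, including $\xi$, preserves its law and both events, and changes the sign of $\mathcal K$. The limit is therefore zero. By dominated convergence in $(t,s)$, the first part of the sum is $o(nr^{-3})=o(n^{-1/2})$.

\paragraph{Step 4: the regular boundary.}
On $A_k\cap\Gamma_k^c\cap\{\chi_k>0\}$, we have $d_k>R$ and, by $(\ast)$, $u_k\le2r<R/4$. So Lemma~\ref{lem:step}(b) applies. We treat the times at which $U$ is the nearer boundary; the others are handled in the same way.

The terms $J_k(R)\le C\Pr(|\epsilon|>R)$ sum to $o(n^{-1/2})$. Cut the stage into at most $C\eta^{-2}$ blocks of length at most $R^2$. In each block, apply Lemma~\ref{lem:walk}(b) from the first relevant time, as allowed by $(\ast)$. The remainders $C(Ru_k)^{-3/2}$ then contribute at most
\[
C\eta^{-2}R^{-3/2}r^{1/2}=C\eta^{-7/2}\theta^{1/2}n^{-1/2}.
\]
The main terms contribute $n^{-1/2}\E X$, where
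\[
X=\sum_k\one_{A_k\cap\Gamma_k^c}\,\one_{u_k=U(k)-S_k}\;\chi_k\sqrt n\,\nu(k)\,(\omega_{k+1}-\rho_+)\one_{\omega_{k+1}>0}.
\]
At most one term of $X$ is nonzero, and $\sqrt n\,\nu(k)\le C/\eta$ in that term. By the same blocks and Lemma~\ref{lem:walk}(b), $X$ is uniformly integrable in $n$. We prove that $\E X\to0$.

Let $T$ be the first $k\in[k_j,k_{j+1})$ such that $A_k$ holds, $d_k>R$ and $\omega_k\ge-\ell$, with $T=\infty$ if there is none. On $\{T<\infty\}$, let $f(s)=U(T+s)-\rho_+-S_T$ on $[0,R^2]$, and continue $f$ linearly with its last slope. By $(\ast)$, Lemma~\ref{lem:overshoot} applies to $f$ and to the walk restarted at $T$. Let $\tau$ and $\omega$ be the resulting passage time and overshoot, and put
\[
X'=\one_{T<\infty}\;\chi_T\sqrt n\,\nu(T)\,(\omega-\rho_+).
\]
This variable is also uniformly integrable. Let $\mathcal G$ be the event on which
\begin{enumerate}[(i)]
\item $|\epsilon_i|\le n^{1/3}$ for all $i\le n$;
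\item $|\omega_k|>n^{0.47}$ for $k=k_j$ and $k=k_{j+1}$;
\item if $T<\infty$, then $\tau\le n^{0.9}$ and $|S_{T+i}-S_T|\le n^{0.46}$ for $i\le n^{0.9}$.
\end{enumerate}
We have $\Pr(\mathcal G)\to1$. Indeed, (i) comes from the third moment, and (iii) from Lemma~\ref{lem:overshoot} and Kolmogorov's inequality. For (ii), note that $U(k)$ depends only on $Z$ and on the walk up to time $k-m$. Then use Lemma~\ref{lem:walk}(a) if $k>0$, and the uniform law of $Z_n$ if $k=0$.

We now work on $\mathcal G$. If $T<\infty$, then (ii) and (iii) give $k_j<T<k_{j+1}-n^{0.9}$. By (i), a nonzero term of $X$ has $\omega_k\ge-\ell$, so that $T\le k$ and $k=T+\tau-1$. Between times $T$ and $T+\tau-1$, the cutoff $\chi_k$ changes by $o(1)$, and so does $\sqrt n\,\nu(k)$ by \eqref{eq:holder}. If $U(T)-L(T)\ge n^{0.47}$, all the indicators in the term $k=T+\tau-1$ equal one. Otherwise $\sqrt n\,\nu(T)=o(1)$ by \eqref{eq:nu}. In both cases $|X-X'|\le o(1)(1+\omega)$. Hence $\E X=\E X'+o(1)$.

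The conditional expectation of $X'$ given $\cF_T$ is bounded. By Lemma~\ref{lem:overshoot}, it is uniformly $o(1)$ on $\{\omega_T\le-\ell/2\}$. On $\mathcal G\cap\{\omega_T>-\ell/2\}$, we have $\omega_{T-1}\ge-\ell$. The minimality of $T$ then forces $d_{T-1}\le R$, so that $\chi_T\le n^{1/3}/R=o(1)$. Thus $\E X'\to0$, and $\E X\to0$.

\paragraph{Step 5: conclusion.}
Steps 2 to 4 give
\[
\limsup_{n\to\infty}\sqrt n\,|p_{k_{j+1}}-p_{k_j}|\le C\eta^\gamma+C\eta^{-7/2}\theta^{1/2}.
\]
Letting $\theta\to0$ and then $\eta\to0$ proves the second part of \eqref{eq:goal}, and Proposition~\ref{prop:comparison} follows.\qed

\section{Conclusion}

We have identified the leading error of the Brownian calibration of one-dimensional POSIR intervals, under an optimal moment condition. This error comes from the overshoots at the two ends of the region, and it always makes the intervals conservative. Reducing each half-width by $\rho\sigma/|I|$ removes it. No larger constant than $\rho$ preserves the nominal coverage for large $n$.

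Our results are for a fixed $\delta$ and a fixed noise distribution, and for a variance that is known or estimated independently. An estimator computed from the same sample is not covered, because it makes the corridor depend on every step of the walk. Rectangles in higher dimension are not covered either, since the corridor would then be a high-dimensional polytope. Both questions seem to call for additional arguments.

\end{document}
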